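# A uniform-in-bandwidth law for the whole error profile of kernel estimators under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform-in-bandwidth functional limit law for the Kaplan–Meier process identifies the shapes taken by its largest increments. We determine, on the logarithmic scale, the proportion of locations at which each shape appears, down to a single window. The result is a finite-sample one, for an interval around which the lifetime density and the censoring survival function are continuous and positive. It has two consequences for bandwidths in $[a_n,b_n]$ with $b_n\to0$. First, with limit sets of Poisson type, the usual condition $na_n/\log n\to\infty$ can be replaced by $a_n\ge n^{-1-o(1)}$, which is necessary when $nb_n\ge1$. Second, when $na_n\to\infty$, we obtain an exact equivalent for the decreasing rearrangement of the random error of the kernel lifetime density estimator, and hence for all its rearrangement invariant norms at once. This is uniform in the bandwidth and over kernels with a common bounded support and uniformly bounded variation. The limits hold in probability, and almost surely if $\log(1/b_n)/\log\log n\to\infty$.

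**AMS Classification:** 62G07, 62N02, 60F10, 60F15, 60F17.

**Keywords and phrases:** Functional limit laws, Kaplan–Meier process, kernel density estimation, uniformity in bandwidth, decreasing rearrangement, Poisson large deviations.

## 1 Introduction and main results

### 1.1 An outline of the results

Consider iid positive lifetimes $X_1,X_2,\dots$ and, independently of them, iid positive censoring times $Y_1,Y_2,\dots$, on a complete probability space. Their distribution functions $F$ and $G$ are continuous. One observes $T_i=X_i\wedge Y_i$ and $\delta_i=1_{\{X_i\le Y_i\}}$ for $i\le n$. A bar denotes a survival function, and $\bar H=\bar F\bar G$. With $T_{1,n}<\dots<T_{n,n}$ the ordered observations and $\delta_{i,n}$ their indicators, the Kaplan–Meier estimators are given by

$$\bar F_n(x)=\prod_{T_{i,n}\le x}\Big(1-\frac{\delta_{i,n}}{n-i+1}\Big),\qquad \bar G_n(x)=\prod_{T_{i,n}\le x}\Big(1-\frac{1-\delta_{i,n}}{n-i+1}\Big).$$

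Put $\alpha_n^{KM}=\sqrt n(F_n-F)$. Let $I$ be a compact interval of length $|I|>0$, and $\psi$ a weight function. Given $0<\gamma\le1$ and a bounded nondecreasing function $\omega\ge0$ with $\omega(0+)=0$, we assume throughout:

**(R)** On the interval $I^+$ obtained by extending $I$ by $2\gamma|I|$ on each side, $F$ has a density $f$, and each $v\in\{f,\bar G,\psi\}$ is positive and satisfies $|\log v(x)-\log v(y)|\le\omega(|x-y|/|I|)$.

For a fixed *model* $(F,G,\psi,I)$, this holds for some $\gamma,\omega$ as soon as $f,\bar G,\psi$ are continuous and positive near $I$. The model is fixed in all asymptotic statements. We write $\lambda$ for the uniform probability on $I$, $\log_+x=\log(x\vee e)$, and

$$\varphi=f\bar G,\quad m_t=m_t(h)=nh\varphi(t),\quad m(h)=\min_{t\in I}m_t(h),\quad L(h)=\log\frac{|I|}h,\quad \Lambda=\max_I\psi .$$

Thus $m_t$ is essentially the expected number of uncensored observations in a window of width $h$ at $t$.

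Let $\mathcal H_n=[a_n,b_n]$ with $0<a_n\le b_n$. Ouadah [14] proved that, if

$$b_n\to0\quad\text{and}\quad na_n/\log n\to\infty,\tag{1}$$

then the normalized increments of $\alpha_n^{KM}$ converge in probability, as a set, to a Strassen ball, uniformly in $h\in\mathcal H_n$. This gives the exact sup-norm error of kernel estimators.

We show that this law is the extreme case $\ell=L(h)$ of a family of laws indexed by a level $\ell$, in which shapes of energy $\ell$ occupy a proportion $e^{-\ell}$ of $I$. We also remove the second restriction in (1) as far as is possible. The result for kernel estimators is stated in §1.2, and the functional law behind it in §1.3. Proofs are in §2. In §3 we treat rearrangement invariant norms, $L^p$ norms and certainty bands.

### 1.2 Kernel lifetime density estimation

Let $\mathcal K$ be a class of right-continuous functions which vanish outside $(-1,1)$, integrate to one, and have total variation at most $M$. Any common bounded support reduces to this one by rescaling. For $K\in\mathcal K$ set

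$$f_{n,K,h}(x)=\frac1h\int K\Big(\frac{x-y}h\Big)dF_n(y),\qquad f_{K,h}(x)=\frac1h\int K\Big(\frac{x-y}h\Big)dF(y).$$

The normalized random error and its decreasing rearrangement are

$$E_{K,h}(x)=\Big\{\frac{nh\psi(x)\bar G(x)}{f(x)}\Big\}^{1/2}\{f_{n,K,h}(x)-f_{K,h}(x)\},\tag{2}$$

$$E^*_{K,h}(u)=\inf\{y\ge0:\lambda(|E_{K,h}|>y)\le u\},\qquad 0\le u\le1 .$$

With $w_t=\{\psi(t)/m_t\}^{1/2}$, define for $\ell\ge0$

$$\sigma^\pm_{K,h}(\ell)=\sup_{t\in I}\,w_t\inf_{\beta>0}\frac1\beta\Big\{\ell+m_t\int\big(e^{\pm\beta K(s)}-1\mp\beta K(s)\big)ds\Big\},\tag{3}$$

and $\sigma_{K,h}=\sigma^+_{K,h}\vee\sigma^-_{K,h}$. We shall see that, uniformly in $K$,

$$\sigma^\pm_{K,h}(\ell)\sim\|K\|_2\sqrt{2\Lambda\ell}\qquad\text{as }\ell/(nh)\to0 .\tag{4}$$

Let $\tau$ have law $\lambda$, and let $\mathcal N$ be an independent standard normal variable. Define $z(u)\ge0$, for $0<u\le1$, by $\mathbb P(\sqrt{\psi(\tau)/\Lambda}\,|\mathcal N|>z(u))=u$. The deterministic error profile is

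$$q_{K,h}(u)=\sigma_{K,h}\Big(\tfrac12z^2\big(u\vee (h/|I|)\big)\Big).\tag{5}$$

**Theorem 1** *Assume (R) and $b_n\to0$.*

*(i) If*

$$\limsup_{n\to\infty}\frac{\log(1/a_n)}{\log n}\le1,\tag{6}$$

*then*

$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K}\frac{\big|\sup_{x\in I}\pm E_{K,h}(x)-\sigma^\pm_{K,h}(L(h))\big|}{\sigma_{K,h}(L(h))}=o_{\mathbb P}(1).$$

*(ii) If $na_n\to\infty$, then for each $u_1\in(0,1)$,*

$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K}\sup_{0\le u\le u_1}\Big|\frac{E^*_{K,h}(u)}{q_{K,h}(u)}-1\Big|=o_{\mathbb P}(1).$$

*Both limits hold almost surely if, in addition,*

$$\log(1/b_n)/\log\log n\to\infty.\tag{7}$$

**Remark 1** 1°) Under (1), $L(h)/(nh)\to0$ uniformly on $\mathcal H_n$. By (4), part (i) then reduces to Theorems 1 and 3 of [14].

2°) In (2), $\psi$ may be replaced by an estimator $\psi_n$ with $\sup_I|\psi_n/\psi-1|\to0$ in the relevant mode of convergence, since this multiplies the error by $1+o(1)$. One may also center at $\mathbb Ef_{n,K,h}$, because the bias of $F_n$ near $I$ is exponentially small in $n$ (Gill [10]).

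We now compare Theorem 1 with earlier work. Exact sup-norm laws along one bandwidth sequence were given by Deheuvels and Einmahl [3], whose results also show that (7) cannot be dropped. Exact laws that are uniform in the bandwidth are due to Viallon [18] and Ouadah [14] and, without censoring, to Varron [15] and Deheuvels and Ouadah [6]. All of these require (1). The almost sure results of [15, 18] also require monotone sequences $a_n,b_n$. Einmahl and Mason [8] reach $h=c\log n/n$, with upper bounds. These works concern the supremum of the error, that is, the point $u=0$ in (ii). For fixed $p$, the $L^p$ error under censoring was studied by Csörgő, Gombay and Horváth [1]. Part (ii) covers the whole range between these two kinds of result. We are not aware of such a statement even for uncensored data.

### 1.3 A functional limit law

For $t\in I$, consider the increment function

$$\eta_{h,t}(s)=\Big\{\frac{\psi(t)\bar G(t)}{hf(t)}\Big\}^{1/2}\{\alpha_n^{KM}(t+hs)-\alpha_n^{KM}(t)\},\qquad -1\le s\le1.\tag{8}$$

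We write $\|\cdot\|$ for the sup-norm on $[-1,1]$, $d$ for the resulting distance to a set, and $\Delta$ for the Hausdorff distance. Let $AC_0$ be the set of absolutely continuous functions on $[-1,1]$ vanishing at $0$, and $\mathbb S=\{g\in AC_0:\int\dot g^2\le1\}$.

Put $\chi(x)=(1+x)\log(1+x)-x$ for $x\ge-1$, and $\chi(x)=\infty$ otherwise. Let $\chi^{-1}$ be the inverse of $\chi$ on $[0,\infty)$. For a positive function or constant $\mu$, and $m>0$, set

$$\mathcal E_\mu(g)=\int_{-1}^1\mu\,\chi(\dot g/\mu)\,ds,\qquad \mathbb B(\mu,\ell)=\{g\in AC_0:\mathcal E_\mu(g)\le\ell\},\qquad r(m,\ell)=m\chi^{-1}(\ell/m).$$

The limit set at level $\ell$, and the largest norm of its elements, are

$$\Sigma_h(\ell)=\bigcup_{t\in I}w_t\,\mathbb B(m_t,\ell),\qquad R_h(\ell)=\max_{t\in I}w_t\,r(m_t,\ell).\tag{9}$$

The following theorem is the main result of the paper.

**Theorem 2** *Let $\varepsilon>0$. There are $\ell_0,b_0,\theta>0$, depending only on $\varepsilon,\gamma,\omega$, with the following property. For every $n\ge1$, every $0<b\le b_0$ and every model satisfying (R), with probability at least $1-b^\theta$, all pairs $(h,\ell)$ such that*

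$$0<h\le b|I|,\qquad \ell_0\log_+(1/m(h))\le\ell\le L(h)\tag{10}$$

*satisfy both assertions below.*

*(a) The set $\{t\in I:d(\eta_{h,t},\Sigma_h(\ell))>\varepsilon R_h(\ell)\}$ has $\lambda$-measure at most $e^{-\ell}$. It is empty if $\ell=L(h)$.*

*(b) For every $g\in\Sigma_h(\ell)$, the set $\{t\in I:\|\eta_{h,t}-g\|\le\varepsilon R_h(\ell)\}$ has $\lambda$-measure greater than $e^{-\ell}$.*

*For a fixed model and a sequence $b_n$ satisfying (7), this event, taken with $b=b_n$, occurs almost surely for all large $n$.*

**Corollary 1** *Assume (R) and $b_n\to0$. Under (6),*

$$\sup_{h\in\mathcal H_n}\frac{\Delta\big(\{\eta_{h,t}:t\in I\},\Sigma_h(L(h))\big)}{R_h(L(h))}\to0\tag{11}$$

*in probability, and almost surely if (7) also holds.*

*Conversely, suppose that $nb_n\ge1$ and that (6) fails. Then (11) fails in probability for every choice of deterministic bounded sets in place of $\Sigma_h(L(h))$, the denominator being the supremum of the norms of their elements.*

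**Remark 2** 1°) By Lemma 1(v) below, $\Sigma_h(\ell)/\sqrt{2\ell}\to\sqrt\Lambda\,\mathbb S$ as $\ell/(nh)\to0$. Under (1), restricting the paths to $[0,1]$ therefore turns (11) into Theorem 2 of [14].

2°) For uncensored data and one bandwidth sequence, limit sets defined by $\chi$ were found by Deheuvels and Mason [4] when $nh\sim c\log n$; see also Varron [16]. For smaller windows see [12, 2]. Corollary 1 holds across all these regimes simultaneously.

3°) Counting exceptional windows is the idea behind the dimension results of Orey and Taylor [13] and Deheuvels and Mason [5], which concern points that are exceptional infinitely often. Treating the location as a random variable goes back to Wschebor [19] and, for empirical increments, to Varron [17]. Theorem 2 gives the count in a single sample, for all levels, shapes and bandwidths in (10) at once.

4°) The constants in Theorem 2 involve no lower bound on $\bar H$. For instance, let $\psi\equiv1$, let $\bar G(x)$ be proportional to a power of $x_G-x$ near a finite endpoint $x_G$, and let $f$ be continuous and positive near $x_G$. Then all the intervals $[x_G-2y,x_G-y]$ with $y$ small satisfy (R) with the same $\gamma,\omega$. Upper bounds near the endpoint were obtained by Giné and Guillou [11].

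## 2 Proofs

Two positive numbers are called *$\varepsilon$-close* if their ratio lies in $[1-\varepsilon,(1-\varepsilon)^{-1}]$.

### 2.1 Proof of Theorem 1

We deduce Theorem 1 from Theorem 2 and three lemmas. The first two are analytic.

**Lemma 1** *Let $m,\ell>0$, $r=r(m,\ell)$ and $0<\varepsilon\le1/2$.*

*(i) The function $r(\cdot,\cdot)$ is nondecreasing in each variable and homogeneous of degree one. For $\kappa\ge1$, $\sqrt\kappa\,r\le r(m,\kappa\ell)\le\kappa r$. Moreover,*
$$\sqrt{2m\ell}\le r\le\sqrt{2m\ell}+\ell,\qquad \ell\le r\log(1+r/m).$$

*(ii) If $\mu'\ge\kappa\mu$ with $\kappa>0$, then $\mathcal E_{\mu'}(\kappa g)\le\kappa\mathcal E_\mu(g)$. If $m',\ell'$ are $\varepsilon$-close to $m,\ell$, then $r(m',\ell')$ is $\varepsilon$-close to $r$, and $\Delta(\mathbb B(m,\ell),\mathbb B(m',\ell'))\le2\varepsilon r$.*

*(iii) For $g\in\mathbb B(\mu,\ell)$ and an interval $U\subseteq[-1,1]$, $\int_U|\dot g|\le r(\int_U\mu,\ell)$.*

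*(iv) If $0<y\le\frac{\varepsilon^2}6(1+r/m)^{-6/\varepsilon}$, then $r(ym,3\ell)\le\varepsilon r$.*

*(v) $\Delta(\mathbb B(m,\ell),\sqrt{2m\ell}\,\mathbb S)=o(\sqrt{m\ell})$ as $\ell/m\to0$.*

**Proof.** The function $\chi$ is convex, $\chi(0)=0$, and $\chi(|x|)\le\chi(x)$. On $(0,\infty)$ the ratio $\chi(x)/x^2$ decreases, and

$$\frac{x^2}{2+2x/3}\le\chi(x)\le\frac{x^2}2,\qquad \frac x2\log(1+x)\le\chi(x)\le x\log(1+x).$$

These facts give (i), and Jensen's inequality gives (iii). By convexity, $\mu\chi(x/\mu)$ is nonincreasing in $\mu$, which gives the first claim of (ii). Hence each of the two balls in (ii) contains $1-\varepsilon$ times the other. The rest of (ii) follows from (i) and (iii).

For (iv), put $x=r/m$ and $\beta=6/\varepsilon$. Then $\varepsilon x/y\ge\beta x(1+x)^\beta\ge(1+x)^\beta-1$, so

$$ym\,\chi(\varepsilon x/y)\ge\tfrac12\varepsilon r\beta\log(1+x)\ge3\ell .$$

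For (v), fix $0<\delta\le1/2$. We have $|2\chi(x)/x^2-1|\le\delta$ for $|x|\le\delta$. Take $g$ in either set, and replace $\dot g$ by $0$ where $|\dot g|>\delta m$. This moves $g$ by at most $C_\delta\ell$. The new function, multiplied by $1-\delta$, belongs to the other set. The distance in (v) is thus at most $2\delta\sqrt{m\ell}+C_\delta\ell$. □

Set $\Theta_K(g)=\int g(-s)\,dK(s)$, so that $|\Theta_K(g)|\le M\|g\|$. If $g$ is right-continuous and of bounded variation, Fubini's theorem gives $\Theta_K(g)=\int K(-s)\,dg(s)$. In particular,

$$E_{K,h}(x)=\Theta_K(\eta_{h,x}).\tag{12}$$

**Lemma 2** *For $\ell>0$ we have $\sigma^\pm_{K,h}(\ell)=\sup\{\pm\Theta_K(g):g\in\Sigma_h(\ell)\}$, and (4) holds. The function $\sigma_{K,h}(\ell)$ is nondecreasing, $\sigma_{K,h}(\ell)/\ell$ is nonincreasing, and*

$$\tfrac12R_h(\ell)\le\sigma_{K,h}(\ell)\le MR_h(\ell).\tag{13}$$

**Proof.** Put $v(s)=\pm K(-s)$. For $g\in\mathbb B(m,\ell)$ and $\beta>0$, the inequality $xy\le\chi(x)+e^y-1-y$ gives

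$$\int v\dot g\le\frac1\beta\Big\{\ell+m\int(e^{\beta v}-1-\beta v)\Big\}.$$

For $\dot g_\beta=m(e^{\beta v}-1)$ there is equality once $\ell$ is replaced by $\mathcal E_m(g_\beta)$. This energy is continuous in $\beta$ and vanishes at $0$. If it reaches $\ell$, the bound is attained. Otherwise every $g_\beta$ lies in $\mathbb B(m,\ell)$ and attains the bound up to $\ell/\beta$, and we let $\beta\to\infty$. This proves the formula.

Now (4) follows from Lemma 1(v) and $\|K\|_2\ge2^{-1/2}$. The monotonicity statements follow from Lemma 1(ii). The upper bound in (13) is immediate. For the lower bound, use the linear function of slope $r(2m_t,\ell)/2$, which belongs to $\mathbb B(m_t,\ell)$, and recall that $\int K=1$. □

The third lemma handles bounded levels. It is in the spirit of [19, 17], and is proved in §2.3.

**Lemma 3** *If $b_n\to0$ and $na_n\to\infty$, then, in probability, and almost surely under (7),*

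$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K}\sup_{y\ge0}\Big|\lambda(|E_{K,h}|>y)-\mathbb P\big(\|K\|_2\sqrt{\psi(\tau)}\,|\mathcal N|>y\big)\Big|\to0 .$$

**Proof of Theorem 1.** Fix $\varepsilon>0$ and work on the event of Theorem 2 with $b=b_n/|I|$.

(i) Under (6), $\log_+(1/m(h))=o(L(h))$ uniformly on $\mathcal H_n$. Indeed, the left side is bounded if $nh\ge1$. If $nh<1$, it is $o(\log n)$ while $L(h)\ge\log(n|I|)$. So $(h,L(h))$ satisfies (10) for large $n$. By (a), (b), (12) and Lemma 2, the ratio in (i) is at most $2M\varepsilon$.

(ii) Let $0<u_0\le u_1\wedge e^{-\ell_0}$. For $u\le u_0$ put $\ell=\log(1/u)\wedge L(h)$, with $\log(1/0)=\infty$. The pair $(h,\ell)$ satisfies (10) for large $n$.

By (a), the set where $|E_{K,h}|>\sigma_{K,h}(\ell)+M\varepsilon R_h(\ell)$ has measure at most $u$; it is empty if $u\le h/|I|$. By (b), applied to a near maximizer of $|\Theta_K|$, the set where $|E_{K,h}|\ge\sigma_{K,h}(\ell)-2M\varepsilon R_h(\ell)$ has measure greater than $e^{-\ell}\ge u$. Hence

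$$\big|E^*_{K,h}(u)/\sigma_{K,h}(\ell)-1\big|\le4M\varepsilon .$$

Since $\psi$ is continuous, $z^2(v)/2\sim\log(1/v)$ as $v\to0$. By Lemma 2, $q_{K,h}(u)$ is therefore $\varepsilon$-close to $\sigma_{K,h}(\ell)$ if $u_0$ is small enough.

On $[u_0,u_1]$, Lemma 3 and (4) show that $E^*_{K,h}(u)$ and $q_{K,h}(u)$ are both uniformly equivalent to $\sqrt\Lambda\|K\|_2z(u)$, because $z$ is continuous and positive on $(0,1)$. □

### 2.2 Proof of Theorem 2

We use Poissonization and blocking as in [4], a decomposition of the Kaplan–Meier process as in [3], and geometric grids of bandwidths as in [8, 15]. The main additional ingredient is Lemma 5, whose estimates are uniform in $\ell/m\in(0,\infty)$.

#### 2.2.1 Notation

The first assertion of the theorem is invariant under a change of time unit, and so is (7). We therefore take $|I|=1$. Let $J$ be $I$ extended by $\gamma$ on each side, and $B=\max J$.

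Constants $C$ depend at most on $\gamma,\omega$. Constants $C_\varepsilon$ may also depend on $\varepsilon$. It suffices to prove the theorem for $\varepsilon\le1/8$, with $C\varepsilon$ in place of $\varepsilon$ in (a) and (b). We take $\ell_0\ge2$ large and $b_0\le\gamma/4$ small, in terms of $\varepsilon,\gamma,\omega$. A pair satisfying (10) is called *admissible*.

Let $N_n$ be the counting measure of the uncensored observations. It has mean density $n\varphi$ on $I^+$. Put

$$Z_{h,t}(s)=\int_t^{t+hs}\{dN_n(y)-n\varphi(y)dy\},\quad|s|\le2,\qquad D_n=\sup_{y\le B}\Big|\frac{\bar G_n(y)}{\bar G(y)}-1\Big| .$$

Integrals are oriented, and taken over intervals open on the left and closed on the right. Norms and distances still refer to $[-1,1]$. We write $\operatorname{osc}(g,x)$ for the supremum of $|g(s)-g(s')|$ over $|s-s'|\le x$ in the domain of $g$.

#### 2.2.2 Some useful facts

**Fact 1** (Gill [10]; Földes and Rejtő [9].) *Almost surely, $dF_n(y)=dN_n(y)/\{n\bar G_n(y-)\}$. The process $\bar G_n/\bar G-1$, stopped at $T_{n,n}$, is a square integrable martingale on $[0,B]$, with predictable variation*

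$$\int_0^y\Big\{\frac{\bar G_n(x-)}{\bar G(x)}\Big\}^2\frac{1_{\{V(x)>0\}}}{V(x)}\frac{dG(x)}{\bar G(x)},\qquad V(x)=\#\{i\le n:T_i\ge x\}.$$

*For a fixed model, $D_n=O(\sqrt{\log\log n/n})$ almost surely.*

By the *Poisson model* we mean that $N_n$ is replaced on $J$ by a Poisson process of intensity $n\varphi$.

**Fact 2** *The probability of an event determined by the restriction of $N_n$ to $J$ is at most $C$ times its probability in the Poisson model.*

To check the constant, let $p=\int_J\varphi$. By (R), $1-p\ge\int_{I^+\setminus J}\varphi\ge p/C$, so $1-p$ is bounded below. On configurations with $k$ points, the likelihood ratio is

$$\frac{\mathbb P(\mathrm{Poi}(n(1-p))=n-k)}{\mathbb P(\mathrm{Poi}(n)=n)}\le\frac C{\sqrt{1-p}},$$

by Stirling's formula.

#### 2.2.3 Preliminary lemmas

The first lemma reduces the Kaplan–Meier increments to counts.

**Lemma 4** *Suppose that $b\le b_0$ and $\nu:=n\min_I\varphi\ge b^{-1/2}$. With probability at least $1-Cb^{1/4}$,*

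$$\|\eta_{h,t}/w_t-Z_{h,t}\|\le\varepsilon\big(\|Z_{h,t}\|+\sqrt{m_t}\big)\qquad\text{for all }h\le b,\ t\in I.\tag{14}$$

*For a fixed model and under (7), (14) holds with $b=b_n$ almost surely for all large $n$.*

**Proof.** Put $W(y)=\bar G(t)/\bar G_n(y-)$. By Fact 1,

$$\frac{\eta_{h,t}(s)}{w_t}=\int_t^{t+hs}W\,(dN_n-n\varphi\,dy)+n\bar G(t)\int_t^{t+hs}\Big\{\frac{\bar G(y)}{\bar G_n(y-)}-1\Big\}f(y)\,dy .$$

The function $W$ is monotone. If $D_n\le1/2$, then $|W-1|\le C(D_n+\omega(h))$ on $[t-h,t+h]$, and integration by parts gives

$$\|\eta_{h,t}/w_t-Z_{h,t}\|\le C(D_n+\omega(h))\|Z_{h,t}\|+CD_nm_t .\tag{15}$$

The almost sure claim follows from Fact 1, since (7) implies $b_n\log\log n\to0$.

For the first claim, stop the martingale of Fact 1 when its absolute value first exceeds $x\le1$. Up to that time, the squared ratio in its predictable variation is at most $4$. As $V(y)$ is binomial, $\mathbb E[1_{\{V(y)>0\}}/V(y)]\le2/(n\bar H(y))$. Also,

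$$\int_0^B\frac{dG}{\bar G\bar H}\le\frac1{\bar H(B)},\qquad \mathbb P(T_{n,n}\le B)\le\frac1{n\bar H(B)} .$$

Chebyshev's inequality now gives $\mathbb P(D_n>x)\le9/(n\bar H(B)x^2)$. By (R), $n\bar H(B)\ge n\int_B^{B+\gamma}\varphi\ge\nu/C$.

Take $x=b^{-1/8}\nu^{-1/2}\le b^{1/8}$. Then $\mathbb P(D_n>x)\le Cb^{1/4}$, and $x\sqrt{m_t}\le Cb^{3/8}$ for $h\le b$. On $\{D_n\le x\}$, (15) therefore implies (14). □

The next lemma concerns a single window.

**Lemma 5** *Let $m>0$, $\ell\ge\ell_0\log_+(1/m)$ and $r=r(m,\ell)$. Let $Z$ be a compensated Poisson process on $[-2,2]$, with $Z(0)=0$, whose intensity $\mu$ is everywhere $\varepsilon$-close to $m$. If $\ell_0$ is large enough in terms of $\varepsilon$, then:*

*(i) $\mathbb P(\operatorname{osc}(Z,2e^{-\varepsilon\ell})>3\varepsilon r)\le e^{-2\ell}$;*

*(ii) $\mathbb P(d(Z,\mathbb B(m,\ell))>14\varepsilon r)\le e^{-(1+3\varepsilon)\ell}$;*

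*(iii) $\mathbb P(\|Z-g\|\le5\varepsilon r)\ge e^{-(1-3\varepsilon)\ell}$ for every $g\in\mathbb B(m,\ell)$;*

*(iv) $\mathbb B(m,\ell)$ contains an $8\varepsilon r$-net with at most $e^\ell$ elements.*

**Proof.** Here $o(\cdot)$ refers to $\ell_0\to\infty$ with $\varepsilon$ fixed, uniformly in $m,\ell,\mu$. By Lemma 1(i),

$$\log(1+r/m)\le C+\log\ell+\log_+(1/m)=o(\ell),\qquad 1/r=o(1),\qquad m/r^2=o(1).\tag{16}$$

Let $k=\lceil12\varepsilon^{-2}(1+r/m)^{6/\varepsilon}\rceil$, so that $k=e^{o(\ell)}$. The grid points $i/k$ cut $[-2,2]$ into $4k$ cells. By Lemma 1(iv), each cell $U$ satisfies

$$r\Big(\int_U\mu,\,3\ell\Big)\le\varepsilon r.\tag{17}$$

*Step 1: typical paths.* Doob's inequality for the exponential martingales of $Z$ gives

$$\mathbb P\Big(\sup_{s\in U}|Z(s)-Z(s_0)|>r\big(\textstyle\int_U\mu,x\big)\Big)\le2e^{-x}$$

for any interval $U$ with endpoint $s_0$. Apply this with $x=3\ell$ to each cell, to $[0,1]$ and to $[-1,0]$. Outside an event of probability at most $(8k+4)e^{-3\ell}\le e^{-2\ell}$,

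$$\operatorname{osc}(Z,1/k)\le3\varepsilon r,\qquad\|Z\|\le3r.\tag{18}$$

This proves (i). When $\ell>m$ we have $r>m$, so under (18) the total variation of $Z$ on $[-1,1]$ is

$$Z(1)-Z(-1)+2\int_{-1}^1\mu\le14r .$$

Let $\mathcal P$ be the set of functions on $[-1,1]$ which vanish at $0$, satisfy the bounds (18) and, if $\ell>m$, have total variation at most $14r$. Then $\mathbb P(Z\notin\mathcal P)\le e^{-2\ell}$. By Lemma 1(iii) and (17), $\mathbb B(m,\ell)\subseteq\mathcal P$.

*Step 2: counting.* We split $\mathcal P$ into $e^{o(\ell)}$ classes, such that two members of a class differ by at most $2\varepsilon r$ at the grid points.

If $\ell\le m$, then $k\le C_\varepsilon$. Classifying $g$ by the integers $\lfloor g(i/k)/(\varepsilon r)\rfloor$ gives at most $C_\varepsilon$ classes.

If $\ell>m$, write $g=g_1-g_2$ with $g_1,g_2$ nondecreasing, vanishing at $0$ and of norm at most $14r$. Classify $g$ by the two sequences $(\lfloor g_j(i/k)/(\varepsilon r)\rfloor)_{|i|\le k}$. They are monotone, with values in a fixed set of at most $28/\varepsilon+2$ integers. So there are at most $(2k+2)^{56/\varepsilon+4}=e^{o(\ell)}$ classes.

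By (18), each class has diameter at most $8\varepsilon r$. This proves (iv).

*Step 3: upper bound.* Put $\ell_1=(1+4\varepsilon)\ell$. Consider a class containing some $g_0$ with $d(g_0,\mathbb B(\mu,\ell_1))>6\varepsilon r$. Let $Q$ be the box of vectors $x=(x_i)_{|i|\le k}$ with $x_0=0$ and $|x_i-g_0(i/k)|\le2\varepsilon r$. Let $g_x$ interpolate $x$, with derivative proportional to $\mu$ on each cell. By independence of the increments, the Cramér transform of $(Z(i/k))_{|i|\le k}$ at $x$ is $\mathcal E_\mu(g_x)$.

If $\mathcal E_\mu(g_x)\le\ell_1$ for some $x\in Q$, then $g_x$ varies by at most $\varepsilon r$ on each cell, by (17). This gives $\|g_x-g_0\|\le6\varepsilon r$, a contradiction. Chernoff's bound and the minimax theorem, applied to the compact convex set $Q$, thus yield

$$\mathbb P\big((Z(i/k))_{|i|\le k}\in Q\big)\le\exp\Big(-\inf_{x\in Q}\mathcal E_\mu(g_x)\Big)\le e^{-\ell_1}.$$

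Summing over these classes,

$$\mathbb P\big(d(Z,\mathbb B(\mu,\ell_1))>6\varepsilon r\big)\le e^{-2\ell}+e^{-\ell_1+o(\ell)}\le e^{-(1+3\varepsilon)\ell}.$$

By Lemma 1, every $g\in\mathbb B(\mu,\ell_1)$ satisfies $\|g\|\le2r$ and $(1-4\varepsilon)g\in\mathbb B(m,\ell)$. This proves (ii).

*Step 4: lower bound.* Let $g\in\mathbb B(m,\ell)$ and $\tilde g=(1-4\varepsilon)g$. Then $\mathcal E_\mu(\tilde g)\le(1-4\varepsilon)\ell$, and in particular $\mu+\dot{\tilde g}\ge0$. Let $\mathbb Q$ be the law of the Poisson process on $[-1,1]$ with this intensity. Its relative entropy with respect to the law with intensity $\mu$ is $\mathcal E_\mu(\tilde g)$.

Under $\mathbb Q$, $Z-\tilde g$ is a compensated Poisson process of total intensity at most $4m+2r$. By Kolmogorov's inequality and (16), the event $A=\{\|Z-\tilde g\|\le\varepsilon r\}$ has $\mathbb Q(A)=1-o(1)$. The entropy inequality

$$\mathbb Q(A)\log(1/\mathbb P(A))\le\mathcal E_\mu(\tilde g)+\log2$$

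now proves (iii). □

**Lemma 6** *In the Poisson model, let $2h\le\gamma$. Let $\xi(t)\in[0,1]$, $t\in I$, be jointly measurable, with $\xi(t)$ determined by the points in $[t-2h,t+2h]$. Put $S=\int\xi\,d\lambda$. If $\mathbb ES\le y$ and $0<x\le y$, then*

$$\mathbb P(|S-\mathbb ES|\ge x)\le2\exp\{-x^2/(15hy)\}.$$

**Proof.** Cut $I$ into consecutive cells of length $h$, the last one possibly shorter. The integrals of $\xi$ over the cells lie in $[0,h]$, and those with indices congruent modulo $5$ are independent. By Hölder's inequality and convexity,

$$\mathbb Ee^{\beta S/(5h)}\le\exp\{(e^\beta-1)\mathbb ES/(5h)\},\qquad\beta\in\mathbb R .$$

Chernoff's bound gives the estimate $2\exp\{-y\chi(x/y)/(5h)\}$. Finally, $\chi(v)\ge v^2/3$ on $[0,1]$. □

#### 2.2.4 A functional law for the counts

Split $I$ into at most $C_\varepsilon$ intervals $I_i$ of equal length, on each of which any two values of $\varphi$, and any two values of $\psi$, are $\varepsilon$-close. Given $(h,\ell)$, write $\mathbb B_t=\mathbb B(m_t(h),\ell)$ and $r_t=r(m_t(h),\ell)$.

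**Lemma 7** *There is an absolute constant $C_1$ such that the following holds for all $n$ and $b\le b_0$.*

*(A) With probability at least $1-b^{\varepsilon/2}$, every admissible pair with $\ell=L(h)$ satisfies $d(Z_{h,t},\mathbb B_t)\le C_1\varepsilon r_t$ for all $t\in I$.*

*(B) With probability at least $1-\exp(-b^{-\varepsilon/2})$, every admissible pair satisfies*

$$\lambda\{t:d(Z_{h,t},\mathbb B_t)>C_1\varepsilon r_t\}\le e^{-\ell}\qquad\text{if }\ell\le(1-\varepsilon)L(h),\tag{19}$$

$$\lambda\{t\in I_i:\|Z_{h,t}-g\|\le C_1\varepsilon r_{t_0}\}>e^{-\ell}\qquad\text{for all }i,\ t_0\in I_i,\ g\in\mathbb B_{t_0}.\tag{20}$$

**Proof.** By Fact 2 we may work in the Poisson model, at the cost of a factor $C$.

*Discretization.* To an admissible pair $(h,\ell)$ attach $\ell'=\lceil\ell\rceil$, $\kappa=e^{-\varepsilon\ell'}$, and the smallest $h'\ge h$ which is an integer power of $1+\kappa$. Call $(h',\ell')$ a *grid pair*, of rank $j$ if $e^{-j-1}<h'\le e^{-j}$. Then

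$$h'\le2h,\qquad j\ge\log(1/b)-2,\qquad\ell'\le j+3 .$$

For given $j$ and $\ell'$ there are at most $Ce^{\varepsilon j}$ values of $h'$. For $\ell_0$ large, $h'$ and $\ell'$ are $\varepsilon$-close to $h$ and $\ell$. For $b_0$ small, Lemma 5 applies to $Z_{h',t}$ with parameters $(m_t(h'),\ell')$, for every $t\in I$. Let $\mathbb B'_t$ and $r'_t$ refer to the grid pair.

Call $t$ *regular* if the event in Lemma 5(i) does not occur for $Z_{h',t}$. Call it *good* if, moreover, the event in Lemma 5(ii) does not occur. These notions depend only on the grid pair, and

$$\mathbb P(t\text{ is not good})\le2e^{-(1+3\varepsilon)\ell'}.\tag{21}$$

With $x=(t-t')/h'$ we have $Z_{h,t}(s)=Z_{h',t'}(x+sh/h')-Z_{h',t'}(x)$. Hence

$$\|Z_{h,t}-Z_{h',t'}\|\le6\varepsilon r'_{t'}\qquad\text{if $t'$ is regular and }|t-t'|\le\kappa h'.\tag{22}$$

If this $t'$ is good, Lemma 1(ii) then gives $d(Z_{h,t},\mathbb B_t)\le C_1\varepsilon r_t$.

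*Proof of (A).* When $\ell=L(h)$ we have $j\le\ell'\le j+3$. For each such grid pair, choose a $\kappa h'$-net of $I$ with at most $Ce^{(1+\varepsilon)j}$ points. It is enough that all these points be good. By (21), this fails with probability at most

$$\sum_{j\ge\log(1/b)-2}Ce^{\varepsilon j}e^{(1+\varepsilon)j}e^{-(1+3\varepsilon)j}\le C_\varepsilon b^\varepsilon .$$

*Proof of (B).* For (19), it is enough that the points which are not good have measure at most $e^{-\ell'}$. By (21), their expected measure is at most $e^{-\ell'}/2$. Since $\ell\le(1-\varepsilon)L(h)$, we have $e^{-\ell'}/h'\ge e^{\varepsilon j}/C$. By Lemma 6, the probability of failure for one grid pair is at most $2\exp(-e^{\varepsilon j}/C)$.

For (20), fix $t_i\in I_i$, and let $g'$ belong to the net of $\mathbb B'_{t_i}$ given by Lemma 5(iv). For $t\in I_i$ we have $(1-\varepsilon)g'\in\mathbb B'_t$. Let

$$S=\lambda\{t\in I_i:\ t\text{ is regular and }\|Z_{h',t}-(1-\varepsilon)g'\|\le5\varepsilon r'_t\}.$$

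By Lemma 5(i) and (iii), for $\ell_0$ large,

$$\mathbb ES\ge\lambda(I_i)\big(e^{-(1-3\varepsilon)\ell'}-e^{-2\ell'}\big)\ge2e^{-(1-\varepsilon)\ell'}.$$

Since $\ell\le L(h)$, we have $e^{-(1-\varepsilon)\ell'}/h'\ge e^{\varepsilon j}/C$. By Lemma 6, $S>e^{-(1-\varepsilon)\ell'}\ge e^{-\ell}$, except with probability at most $2\exp(-e^{\varepsilon j}/C)$.

By Lemma 1(ii), each $g\in\mathbb B_{t_0}$ with $t_0\in I_i$ is within an absolute multiple of $\varepsilon r_{t_0}$ of some $g'$. So these lower bounds on $S$, together with (22) for $t'=t$, imply (20).

At rank $j$ we have used at most $C_\varepsilon je^{(1+\varepsilon)j}$ events. The total probability of failure is at most

$$\sum_{j\ge\log(1/b)-2}C_\varepsilon je^{(1+\varepsilon)j}\exp(-e^{\varepsilon j}/C)\le\exp(-b^{-\varepsilon/2})$$

for $b_0$ small. □

#### 2.2.5 End of the proof of Theorem 2

There is nothing to prove if no pair is admissible. Otherwise some $h\le b$ satisfies $\nu h=m(h)\ge h^{1/\ell_0}\ge h^{1/2}$, so that $\nu\ge b^{-1/2}$. Then (14) and the conclusions (A) and (B) hold together with probability at least $1-b^{\varepsilon/4}$. We work on this event.

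If $Z_{h,t}$ is within $C\varepsilon r_t$ of $\mathbb B_t$, then $\|Z_{h,t}\|\le Cr_t$. Since $\sqrt{m_t}\le r_t$, (14) gives

$$\|\eta_{h,t}-w_tZ_{h,t}\|\le C\varepsilon w_tr_t\le C\varepsilon R_h(\ell).\tag{23}$$

Thus (a) follows from (19) if $\ell\le(1-\varepsilon)L(h)$. For larger $\ell$, the set in (a) is empty, by (A), Lemma 1(ii) and (23).

For (b), write $g=w_{t_0}g_0$ with $t_0\in I_i$ and $g_0\in\mathbb B_{t_0}$. For $t\in I_i$, the numbers $w_t$ and $m_t$ are $\varepsilon$-close to $w_{t_0}$ and $m_{t_0}$. So (20), applied to $g_0$, and (23) give (b).

We turn to the almost sure statement. Under (7), Lemma 4 gives (14) for all large $n$, and the failure probabilities in (B) are summable in $n$. It remains to treat (A).

Let $n_i=\lfloor(1+\varepsilon/2)^i\rfloor$ and $\beta_i=\max\{b_n:n_{i-1}<n\le n_i\}$. By (7), $\sum_i\beta_i^{\varepsilon/2}<\infty$. Indicate the sample size by a superscript. For $n_{i-1}<n\le n_i$, let $A_n$ be the event that

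$$d\big(Z^{(n)}_{h,t},\mathbb B^{(n_i)}_t\big)>(C_1+1)\varepsilon r_t^{(n_i)}$$

for some $t\in I$ and some pair $(h,L(h))$ which is admissible for $n_i$ and $b=\beta_i$.

Condition on the first $n$ observations, suppose that $A_n$ occurs, and fix such $h$ and $t$. The process $Z^{(n_i)}_{h,t}-Z^{(n)}_{h,t}$ depends only on the later observations. By Fact 2 and Kolmogorov's inequality, its norm exceeds $\varepsilon r_t^{(n_i)}$ with probability at most $C/(\varepsilon^2\ell_0)\le1/2$. So (A) fails at sample size $n_i$ with conditional probability at least $1/2$. Decomposing according to the first $n$ for which $A_n$ occurs, we obtain for large $i$

$$\mathbb P\Big(\bigcup_{n_{i-1}<n\le n_i}A_n\Big)\le2\beta_i^{\varepsilon/2}.$$

Almost surely, only finitely many $A_n$ occur. A pair admissible for $(n,b_n)$ is admissible for $(n_i,\beta_i)$, and $n$ is $\varepsilon$-close to $n_i$ for large $i$. By Lemma 1(ii), (A) therefore holds for all large $n$, with a larger constant in place of $C_1$. The argument above then applies. □

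### 2.3 Proof of Lemma 3

We keep $|I|=1$. Constants may now depend on $M$ and on the model. Since $2^{-1/2}\le\|K\|_2\le M$, the limit laws are tight and have uniformly bounded densities. It is therefore enough to show that, for each fixed Lipschitz function $\Gamma:\mathbb R\to[0,1]$,

$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K}\Big|\int\Gamma(E_{K,h})\,d\lambda-\mathbb E\,\Gamma\big(\|K\|_2\sqrt{\psi(\tau)}\,\mathcal N\big)\Big|\to0.\tag{24}$$

Put $V_{h,t}=w_tZ_{h,t}$ on $[-1,1]$. In the Poisson model, Donsker's theorem shows that $V_{h,t}/\sqrt{\psi(t)}$ converges in law to a two-sided Wiener process, uniformly in $t\in I$ and $h\in[a_n,2b_n]$.

Fix $\varepsilon>0$. Call $t$ *typical for $h$* if $\operatorname{osc}(V_{h,t},1/k)\le\varepsilon$; this implies $\|V_{h,t}\|\le\varepsilon k$. Choose the integer $k\ge1/\varepsilon$ so that, for large $n$ and all these $t,h$, this has probability at least $1-\varepsilon$ in the Poisson model. By Helly's theorem, $\mathcal K$ has a finite $1/k$-net $\mathcal K_0$ in $L^2$.

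Given $h$ and $K$, let $h'\ge h$ be the smallest integer power of $1+1/k$, and take $K'\in\mathcal K_0$ with $\|K-K'\|_2\le1/k$. Let $t$ be typical for $h'$. Since $V_{h,t}(s)=\sqrt{h'/h}\,V_{h',t}(sh/h')$, we have $\|V_{h,t}-V_{h',t}\|\le C\varepsilon$. On the event (14), taken with $b=b_n$ and with $\varepsilon/k$ in place of $\varepsilon$, we also have $\|\eta_{h,t}-V_{h,t}\|\le C\varepsilon$. Finally, the linear interpolation of $V_{h',t}$ at the points $i/k$ is within $\varepsilon$ of $V_{h',t}$, and its slopes are at most $\varepsilon k$ in absolute value. Therefore

$$|E_{K,h}(t)-\Theta_{K'}(V_{h',t})|\le C\varepsilon .\tag{25}$$

Apply Lemma 6, with $x=\varepsilon$ and $y=1$, to the indicator that $t$ is not typical for $h'$, and to the functions $\Gamma(\Theta_{K'}(V_{h',t}))$. Sum over $h'\le2b_n$ and $K'\in\mathcal K_0$, and use Fact 2. All the corresponding integrals are within $\varepsilon$ of their Poisson expectations, except with probability at most $C_\varepsilon\exp\{-\varepsilon^2/(30b_n)\}$. This bound tends to zero, and is summable under (7).

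By (25) and the convergence in law, the left side of (24) is then at most $C_\Gamma\varepsilon+o(1)$. Together with Lemma 4, this proves both assertions. □

### 2.4 Proof of Corollary 1

We saw in §2.1 that, under (6), $(h,L(h))$ satisfies (10) for all $h\in\mathcal H_n$ when $n$ is large. So (11) follows from Theorem 2.

Now suppose that $nb_n\ge1$ and that (6) fails. There is an integer $j\ge2$ such that, for any fixed $0<\kappa\le1$, the bandwidth $h=\kappa n^{-j/(j-1)}$ lies in $\mathcal H_n$ for infinitely many $n$. Put $v=\sqrt{\psi/\varphi}$ and $v^*=\max_Iv$. Since $nh\to0$, (15) gives

$$\sqrt{nh}\,\sup_{t\in I}\|\eta_{h,t}\|=(1+o_{\mathbb P}(1))\,U_n+o_{\mathbb P}(1),$$

where

$$U_n=\sup_{t\in I}v(t)\max\{N_n(t-h,t],\,N_n(t,t+h]\}.$$

The expected number of $j$-element sets of uncensored observations in $J$ with diameter at most $h$ is $O(n^jh^{j-1})=O(\kappa^{j-1})$. Fix $\kappa$ so that this is at most $1/2$. Then $\mathbb P(U_n\le(j-1)v^*)\ge1/2$.

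Next, take a subinterval of $I$ on which $jv\ge(j-\frac12)v^*$, and fill it with disjoint cells of length $h$. Let $S$ count the cells containing at least $j$ uncensored observations. Then $\mathbb ES$ is of order $(nh)^j/h=\kappa^{j-1}$. The cell counts are multinomial, so the indicators making up $S$ are negatively correlated, and $\mathbb P(S>0)\ge\mathbb ES/(1+\mathbb ES)$. Hence $\mathbb P(U_n\ge(j-\frac12)v^*)$ is bounded away from zero.

Thus $\sup_t\|\eta_{h,t}\|$ has no deterministic equivalent in probability along any subsequence. Any version of (11) would provide one. □

## 3 Some applications

In this section we assume (R), $b_n\to0$ and $na_n\to\infty$. The limits in Theorem 3 and Corollaries 2–3 hold in probability, and almost surely under (7).

### 3.1 Rearrangement invariant norms

Identify $(I,\lambda)$ affinely with $[0,1]$. Let $\mathcal X$ be the set of all norms $\|\cdot\|_X$ on $L^\infty[0,1]$ such that $g_1^*\le g_2^*$ implies $\|g_1\|_X\le\|g_2\|_X$. It contains the $L^p$ norms for $1\le p\le\infty$, and the Orlicz and Lorentz norms.

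**Theorem 3** *Under the assumptions of this section,*

$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K}\sup_{X\in\mathcal X}\Big|\frac{\|E_{K,h}\|_X}{\|q_{K,h}\|_X}-1\Big|\to0 .$$

**Proof.** Drop the indices $K,h$. Given $0<\delta<1$, choose $u_1\in(1/2,1)$ with $z(u_1)\le\delta z(1/2)/4$. By (4), $q(u_1)\le\delta q(1/2)/2$ for large $n$.

Work on the event that the supremum in Theorem 1(ii) is at most $\delta$. For $u>u_1$, both $E^*(u)$ and $q(u)$ lie in $[0,2q(u_1)]$. Hence $|E^*-q|\le\delta q+\delta q(1/2)$ on $[0,1]$. Moreover,

$$q(1/2)\|1\|_X\le2q(1/2)\|1_{[0,1/2]}\|_X\le2\|q\|_X .$$

So $\|E^*-q\|_X\le3\delta\|q\|_X$ for every $X\in\mathcal X$. □

### 3.2 The $L^p$ error for every $p$

Norms of functions on $I$ are taken with respect to $\lambda$. We write $L=L(h)$.

**Corollary 2** *Under the assumptions of this section, the following equivalences hold uniformly in $h\in\mathcal H_n$ and $K\in\mathcal K$.*

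*(i) Uniformly for $p$ in a bounded subset of $[1,\infty)$,*

$$\|E_{K,h}\|_p\sim\|K\|_2\,\|\sqrt\psi\|_p\,(\mathbb E|\mathcal N|^p)^{1/p}.$$

*(ii) For any $p_n\to\infty$, uniformly in $p\in[p_n,\infty]$,*

$$\|E_{K,h}\|_p\sim\max_{0\le\ell\le p\wedge L}e^{-\ell/p}\sigma_{K,h}(\ell).\tag{26}$$

*On any part of this range where $(p\wedge L)/(nh)\to0$ uniformly, this becomes*

$$\|E_{K,h}\|_p\sim\sqrt\Lambda\,\|K\|_2\times\begin{cases}\sqrt{p/e},&p\le2L,\\ e^{-L/p}\sqrt{2L},&p\ge2L.\end{cases}\tag{27}$$

**Proof.** By Theorem 3, it suffices to evaluate $\|q\|_p$. For large $n$, (13) and Lemma 1(i) give $q\le M\sqrt\Lambda(z+z^2)$. So (i) follows from (4) and dominated convergence.

For (ii), let $S$ be the right side of (26). Since $\sigma(\ell)/\ell$ is nonincreasing, $S=\sup_{\ell\ge0}e^{-\ell/p}\sigma(\ell\wedge L)$. Put $\tilde q(u)=\sigma(\log(1/u)\wedge L)$. Then $\|\tilde q\|_\infty=S$ when $p=\infty$. For finite $p$, monotonicity of $\sigma$ gives

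$$\|\tilde q\|_p^p=\int_0^\infty e^{-\ell}\sigma(\ell\wedge L)^p\,d\ell\ge S^p .$$

For $0<\delta<1$, Lemma 2 gives

$$(1-\delta)\sigma(\ell\wedge L)\le\sigma\big(((1-\delta)\ell)\wedge L\big)\le Se^{(1-\delta)\ell/p},$$

whence $\|\tilde q\|_p\le S(1-\delta)^{-1}\delta^{-1/p}$. Thus $\|\tilde q\|_p\sim S$.

Since $z^2(v)/2\sim\log(1/v)$ as $v\to0$, Lemma 2 also gives $|q-\tilde q|\le\delta\tilde q+C_\delta\sigma(1)$. By (13) and Lemma 1(i),

$$S\ge e^{-1}\sigma(p\wedge L)\ge(2eM)^{-1}\sqrt{p\wedge L}\;\sigma(1),$$

so the term $C_\delta\sigma(1)$ is negligible. This proves (26). For (27), use (4) and note that $e^{-\ell/p}\sqrt{2\ell}$ increases up to $\ell=p/2$ and decreases afterwards. □

The change of behavior at $p=2L$ in (27) is the analogue of the freezing transition in Derrida's random energy model [7].

By (13), the right side of (26) is of exact order $\sqrt{nh}\,\chi^{-1}((p\wedge L)/(nh))$. Also, $f_{K,h}\to f$ uniformly on $I$ as $h\to0$. Consequently, for $K\in\mathcal K$, $h_n\to0$, $nh_n\to\infty$ and $p_n\to\infty$,

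$$\|f_{n,K,h_n}-f\|_{p_n}\xrightarrow{\ \mathbb P\ }0\quad\text{if and only if}\quad\frac{nh_n}{p_n\wedge\log(1/h_n)}\to\infty .$$

### 3.3 Asymptotic certainty bands

Take $\psi\equiv1$, and consider the band

$$f_{n,K,h}(x)\pm\kappa\,\|K\|_2\Big\{\frac{2f(x)\log(1/h)}{nh\bar G(x)}\Big\}^{1/2},\qquad x\in I .$$

It is shown in [14, §3.3] that, under (1), its probability of covering $f_{K,h}$ on all of $I$ tends to one if $\kappa>1$, and to zero if $\kappa<1$. Theorem 1 measures the extent of the failure in the second case. Let $\pi_{K,h}(\kappa)$ be the proportion of $I$ on which the band misses $f_{K,h}$.

**Corollary 3** *Assume (R) and (1). For every $0<\kappa<1$,*

$$\sup_{h\in\mathcal H_n}\sup_{K\in\mathcal K}\Big|\frac{\log\pi_{K,h}(\kappa)}{\log h}-\kappa^2\Big|\to0 .$$

**Proof.** By Theorem 1(ii) and (4), for each fixed $0<y<1$ we have $E^*_{K,h}(h^y)\sim\|K\|_2\sqrt{2y\log(1/h)}$, uniformly in $h$ and $K$. Taking $y=\kappa^2\pm\delta$ with $\delta>0$ small gives $h^{\kappa^2+\delta}<\pi_{K,h}(\kappa)\le h^{\kappa^2-\delta}$ for all $h$ and $K$. This holds with probability tending to one and, under (7), almost surely for all large $n$. □
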